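\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Sh}{\hat\Sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\smax}{\hat\sigma_{\max}}
\newcommand{\aref}{\alpha_{\mathrm{ref}}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{A variance-spending global test approach that gives learned composite endpoints the power of any monotone test}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trial with several endpoints can test for benefit by learning a weighted composite and reporting a Wald interval for its treatment effect. The stabilized cross-validated targeted maximum likelihood estimator (CV-TMLE) of Zhou et al.\ (2026) does this, but its local power is only that of a test with fixed weights. We show that this loss can be removed. For any monotone global test, including the likelihood ratio and maximum tests, we construct a learned composite whose Wald test asymptotically makes the same decision. The agreement holds under all local alternatives and, for the two tests named, uniformly over all treatment effects. The Wald statistic, centered at the effect on the learned composite, is uniformly asymptotically standard normal. The interval is never longer than the unadjusted interval for the noisiest endpoint, and the estimator attains the oracle weights and variance as the signal diverges. We also prove a converse. Among estimators that weight each subject using earlier subjects, only monotone tests can be matched, and only linear tests if the variance allotted to each subject is fixed in advance. Sample splitting and stabilized one-step estimation therefore fall strictly below a power envelope that our procedure attains.
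\end{abstract}

\noindent\textbf{Keywords:} global null hypothesis testing; multiple endpoints; data-adaptive target parameters; local power; variance spending

\section{Introduction}

\subsection{Multiple endpoints and learned composites}

When a disease affects several organ systems and few patients can be enrolled, investigators may not know which endpoint will respond to treatment. A global test asks whether any endpoint improves. A rejection is easier to interpret if it comes with a weighted composite of the endpoints, an estimate of the effect on that composite, and a confidence interval lying above zero. The best weights are unknown, so one would like to learn them from the trial.

\subsection{The stabilized CV-TMLE test}

\citet{zhou} learn the weights by cross-validation and shrink them toward reference weights $\aref$ unless the training data show a clear effect. They prove that their test controls Type~I error at each fixed null distribution. At each fixed alternative, their estimator is asymptotically normal with the variance of the oracle composite. Under local alternatives, however, the power equals that of the test with weights $\aref$ (their Proposition~3). Learning thus brings no first-order gain at the effect sizes for which power is in question.

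\subsection{Why existing approaches give up power or the Wald interval}

The likelihood ratio test has local power in every direction, but the naive interval for the composite it selects is biased by selection. Sample splitting and sequential estimation remove the bias by weighting each subject with information from earlier subjects only. They lose power because the early subjects are discarded or weighted poorly. This suggests that a valid Wald interval for a learned composite must cost power.

\subsection{Contribution and broader relevance}

We show that to first order it costs none. Our procedure takes a monotone global test as input and returns a composite, an estimate and a standard error. Theorem~\ref{thm:main} strengthens the guarantees of \citet{zhou} in three ways.

First, Type~I error control and interval coverage hold uniformly over distributions, with no condition on the accuracy of the outcome regression. Second, the local power is that of the input test, which can be any monotone test. Third, for the likelihood ratio and maximum tests, the oracle weights and variance are attained whenever $\sqrt n$ times the largest effect diverges, however slowly. In addition, the length of the interval carries no multiplicity factor.

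Theorem~\ref{thm:converse} shows that monotonicity is necessary among sequentially weighted estimators, and that the variance must be spent adaptively. The input tests and the use of martingale weights are classical. What is new is a choice of weights that reproduces the input test, and the characterization of when this is possible. We use a different estimator from \citet{zhou}, and we add the assumption that the covariance matrix of the influence curves is nonsingular.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setup} sets out the problem, Section~\ref{sec:method} the procedure and Section~\ref{sec:theory} the theory. Section~\ref{sec:compare} makes analytic power comparisons, and Section~\ref{sec:conclusion} concludes. Two lemmas are proved in the appendix.

\section{Related work}\label{sec:related}

\subsection{Global testing methods}

\citet{obrien} combines endpoints with prespecified weights. One-sided likelihood ratio tests go back to \citet{kudo} and \citet{perlman}, and \citet{lidong} study optimality among monotone rules. An interval for a selected effect can be obtained by simultaneous inference, by conditioning on the selection, or by a hybrid of the two \citep{akm}. Simultaneous intervals use an enlarged critical value. Conditional intervals can be very long near ties and need not agree with the global test.

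\subsection{Data-adaptive target parameters}

We follow \citet{hubbard} and \citet{zhou} in estimating a parameter chosen from the data. Cross-validation is delicate when the choice does not converge. \citet{fava} obtains a normal limit with a corrected variance under a locality condition, which can fail for parametric learners. \citet{heyan} derive non-normal null limits for heterogeneity tests and recalibrate them by simulation, gaining power over sequential tests with fixed fold weights. \citet{du} quantify the worst-case failure of cross-validated standard errors and give an exact test based on ordered folds.

The closest estimator to ours is the stabilized one-step estimator of \citet{lvdl16,lvdl18}. It evaluates each subject at a choice made from earlier subjects and gives every term the same conditional variance. Our proof of asymptotic normality is their martingale argument.

\subsection{Variance spending and conditional rejection probabilities}

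Spending a unit of variance adaptively while keeping a normal statistic is the idea of the self-designing trials of \citet{fisher}; see also \citet{hadad}. The conditional probability that a planned test will reject underlies the adaptive designs of \citet{ms} and the anytime-valid tests of \citet{koning} and \citet{holmes}. \citet{mtr} differentiate this probability to choose bets on a scalar mean. The gradient bound we use for its probit is due to \citet{bl}. Comparing the conditional probability martingale of a set with that of a half-space by a change of time is a technique of \citet{eldan}. We combine these ideas to turn a multivariate test into an estimator.

\section{Defining the statistical estimation problem}\label{sec:setup}

\subsection{Observed data and notation}

We observe independent copies of $O=(W,A,Y)\sim P_0$, with baseline covariates $W$, treatment $A\in\{0,1\}$ and endpoints $Y\in\mathbb R^K$. Larger outcomes are better, and the assignment probability $g_0(A\mid W)$ is known. The subjects are divided into a pilot sample of size $2m$ and a main sample $O_1,\dots,O_n$, where $m\to\infty$ and $m/n\to0$. The number $K$ is fixed, but $P_0$ may change with $n$.

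Inequalities between vectors and the maximum $x\vee y$ are coordinatewise. We write $\one$ for the vector of ones, $e_k$ for the $k$th coordinate vector, and $\Phi,\phi$ for the standard normal distribution function and density. The level is $\gamma\in(0,1/2)$, and $z=\Phi^{-1}(1-\gamma)$.

\subsection{Global null hypothesis and composite estimand}

Let $\bar Q_0(A,W)=E(Y\mid A,W)$. The vector of average treatment effects is $\psi=E\{\bar Q_0(1,W)-\bar Q_0(0,W)\}$. We test
\[
H_0:\psi\le0\qquad\text{against}\qquad H_1:\max_k\psi_k>0 .
\]
For $\alpha$ in the simplex $\Delta^{K-1}$, the effect on the composite $\alpha^\top Y$ is $\psi_\alpha=\alpha^\top\psi$.

\subsection{Efficient influence curve and oracle weights}

For any bounded $\mathbb R^K$-valued function $Q$, the score
\[
D(O;Q)=\frac{2A-1}{g_0(A\mid W)}\{Y-Q(A,W)\}+Q(1,W)-Q(0,W)
\]
has mean $\psi$. The efficient influence curve is $D^*=D(\cdot\,;\bar Q_0)-\psi$, with covariance matrix $\Sigma_0$. The difference $D(O;Q)-D(O;\bar Q_0)$ is $A-g_0(1\mid W)$ times a function of $W$, so it is uncorrelated with $D^*$. Hence
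\begin{equation}\label{eq:cov}
\mathrm{Cov}\,D(O;Q)=\Sigma_0+\mathrm{Cov}\{D(O;Q)-D(O;\bar Q_0)\}.
\end{equation}
Put $\sigma_\alpha^2=\alpha^\top\Sigma_0\alpha$. Under $H_1$, the oracle weight $\alpha_0$ maximizes $\psi_\alpha/\sigma_\alpha$ over the simplex.

\section{Proposed testing framework}\label{sec:method}

\subsection{The test to be matched}\label{sec:tests}

Fit an outcome regression $\hat Q$ on the first $m$ pilot subjects. Let $\Sh$ be the sample covariance of $D(O;\hat Q)$ on the other $m$, plus $m^{-1}$ times the identity. Define
\[
\|a\|^2=a^\top\Sh a,\qquad \|x\|_*^2=x^\top\Sh^{-1}x,\qquad \hat\sigma_k=\|e_k\|,\qquad \smax=\max_k\hat\sigma_k .
\]
For the main sample, put $D_i=D(O_i;\hat Q)$ and $X_j=n^{-1/2}\sum_{i\le j}D_i$. Given the pilot, $Z$ denotes an independent $N(0,\Sh)$ vector.

A \emph{monotone test} rejects when $X_n\in R$, where $R$ is increasing: $x\in R$ and $y\ge x$ imply $y\in R$. Examples are the fixed-weight test, the maximum test and the likelihood ratio test:
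\[
\{x:\aref^\top x>z\|\aref\|\},\qquad \{x:\max_k x_k/\hat\sigma_k>c_\gamma\},\qquad \{x:S(x)>c_\gamma\}.
\]
Here $S(x)=\max_{\alpha\in\Delta^{K-1}}\alpha^\top x/\|\alpha\|$, and each $c_\gamma$ is chosen so that $P(Z\in R)=\gamma$. Unions of increasing sets are increasing.

We call $R$ \emph{$\Lambda$-sensitive} if it contains $\{x:\max_kx_k\ge\Lambda\}$. We call it \emph{confined} if, for a constant $\Lambda\ge1$ not depending on $n$, it is $\Lambda$-sensitive and
\begin{equation}\label{eq:confined}
x\in R\iff x\vee(-\Lambda\one)\in R .
\end{equation}
When $\Sh$ is bounded, as it is under our assumptions, the maximum test is confined. So is the likelihood ratio test. To see this, suppose $S(x)=a^\top x>0$ with $a\ge0$ and $\|a\|=1$. The first-order conditions in the directions $e_k$ give
\begin{equation}\label{eq:kkt}
x\le S(x)\,\Sh a .
\end{equation}
It follows that $S(x)\le c_\gamma$ if and only if $x\le y$ for some $y$ with $\|y\|_*\le c_\gamma$. Such $y$ have $|y_k|\le c_\gamma\smax$, so any $\Lambda>c_\gamma\smax$ will do.

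\subsection{The conditional rejection probability}

For $0<s\le1$, define
\[
u(s,x)=P(x+\sqrt s\,Z\in R),\qquad q(s,x)=\Phi^{-1}\{u(s,x)\},
\]
where the probability is over $Z$. Thus $u$ is the Gaussian approximation, under $\psi=0$, to the chance of eventual rejection when the partial sum is $x$ and a fraction $s$ of the sample remains. Derivatives $\nabla$ are taken in $x$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:grad}
\Sh\nabla u(s,x)=s^{-1/2}E\bigl[Z\,\ind_R(x+\sqrt s\,Z)\bigr],\qquad \nabla q=\nabla u/\phi(q).
\end{equation}
The heat equation $2\partial_su=\tr(\Sh\nabla^2u)$ becomes
\begin{equation}\label{eq:pde}
2\,\partial_sq=\tr(\Sh\nabla^2q)-q\,\|\nabla q\|^2 .
\end{equation}

To motivate the procedure, consider a Gaussian statistic with current value $T$ and unspent variance $v$. It ends above $z$ with probability $\Phi\{(T-z)/\sqrt v\}$. This equals $u$ when $T=z+\sqrt v\,q$. The weights below are chosen to maintain that relation.

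\subsection{Variance-spending procedure}

Put $t_j=j/n$, $s_j=1-t_j$, $J=n-\lceil\sqrt n\,\rceil$ and $v_0=1$.

\paragraph{Step 1: Weight learning.} For $j=0,\dots,J-1$, set
\begin{equation}\label{eq:weights}
b_{j+1}=\sqrt{v_j}\;\nabla q(s_j,X_j),\qquad v_{j+1}=v_j-\|b_{j+1}\|^2/n .
\end{equation}

\paragraph{Step 2: Spending the remainder.} Let $k$ be the first index maximizing $X_{J,k}$. For all $i>J$, set $b_i=(v_J/s_J)^{1/2}e_k/\hat\sigma_k$.

\paragraph{Step 3: Pooled inference.} With $\bar b=n^{-1}\sum_ib_i$, define
\[
\hat\sigma=\frac1{\one^\top\bar b},\qquad \hat\alpha=\hat\sigma\,\bar b,\qquad \hat\psi=\frac{\hat\sigma}{n}\sum_{i=1}^nb_i^\top D_i .
\]
Report the interval $\hat\psi\pm z\hat\sigma/\sqrt n$ for $\psi_{\hat\alpha}$. Write $T_j=n^{-1/2}\sum_{i\le j}b_i^\top D_i$, so that $T_n=\sqrt n\,\hat\psi/\hat\sigma$. Reject $H_0$ if $T_n>z$, that is, if the interval lies above zero.

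\medskip
We show in \eqref{eq:facts} that $v_j>0$ and that $b_i$ is nonnegative and nonzero. The procedure is therefore well defined, with $\hat\alpha\in\Delta^{K-1}$. As with CV-TMLE, the target is an average of the composite effects used for the different subjects. There is no shrinkage constant to choose.

\section{Theoretical properties}\label{sec:theory}

\subsection{Regularity conditions and asymptotic normality}

The constants in the following conditions do not depend on $n$.

\begin{assumption}[Randomization]\label{as:rct}
The known probability $g_0(1\mid W)$ is bounded away from $0$ and $1$.
\end{assumption}

\begin{assumption}[Boundedness]
$Y$ and $\hat Q$ take values in a fixed bounded cube.
\end{assumption}

\begin{assumption}[No redundant endpoint]\label{as:nondeg}
The eigenvalues of $\Sigma_0$ are bounded away from zero.
\end{assumption}

\begin{assumption}[Calibrated monotone test]\label{as:test}
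$R$ is an increasing Borel set, other than $\emptyset$ and $\mathbb R^K$, that depends measurably on the pilot, and $P(Z\in R\mid\text{pilot})\to\gamma$ in probability.
\end{assumption}

We say that \emph{the regression is consistent} if $\|\hat Q-\bar Q_0\|_{L^2(P_0)}\to0$ in probability. This is assumed only where stated.

\begin{theorem}\label{thm:main}
Along any sequence of distributions satisfying Assumptions~\ref{as:rct}--\ref{as:test}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item \emph{Validity.} $\sqrt n(\hat\psi-\psi_{\hat\alpha})/\hat\sigma\xrightarrow{d}N(0,1)$. In every sample, $\|\hat\alpha\|\le\hat\sigma\le\smax$.
\item \emph{Oracle efficiency.} Suppose the regression is consistent, $R$ is $\Lambda_n$-sensitive for some $\Lambda_n\ge1$, and $\sqrt n\max_k\psi_k/\Lambda_n\to\infty$. Then $\hat\alpha-\alpha_0=o_P(1)$, $\hat\sigma-\sigma_{\alpha_0}=o_P(1)$, and
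\[
\sqrt n(\hat\psi-\psi_{\hat\alpha})=n^{-1/2}\sum_{i=1}^n\alpha_0^\top D^*(O_i)+o_P(1).
\]
\item \emph{No loss of power.} If $\sqrt n\,\psi$ is bounded, or if $R$ is confined, then
\[
P\bigl(\ind\{T_n>z\}\ne\ind\{X_n\in R\}\bigr)\to0 .
\]
\end{enumerate}
\end{theorem}

Since the sequence is arbitrary, (a) holds uniformly over all distributions satisfying the assumptions with given constants. The same is true of (c) for the maximum and likelihood ratio tests. We prove (a) here, and (b) and (c) in Section~\ref{sec:alt}.

\paragraph{Conditioning on the pilot.}
Given the pilot, the $D_i$ are bounded, independent and identically distributed with mean $\psi$. By \eqref{eq:cov}, their covariance $\Gamma$ has eigenvalues bounded away from zero and infinity. Also $\Sh-\Gamma=O_P(m^{-1/2})$. So there are pilot events of probability tending to one on which $\Sh-\Gamma\to0$ and $q(1,0)\to-z$ uniformly. If the regression is consistent, we may also require $\|\hat Q-\bar Q_0\|_{L^2(P_0)}\to0$, and hence $\Gamma-\Sigma_0\to0$. It suffices to argue along an arbitrary sequence of pilots from these events, so we treat $\hat Q$, $\Sh$ and $R$ as nonrandom.

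Below, $n$ is large and $c,C$ are positive constants that may change from line to line. They depend only on $K$, $\gamma$, the constants in the assumptions and, for a confined test, $\Lambda$. Write
\[
\mu=\sqrt n\,\psi,\qquad X_j=t_j\mu+B_j,\qquad q_j=q(s_j,X_j).
\]
Doob's inequality gives $\max_j\|B_j\|_*=O_P(1)$.

\paragraph{Geometry of a monotone test.}
Define $\ell(x)=\sup\{h\in\mathbb R:x-h\one\in R\}$. This function is finite and nondecreasing, and $\ell(x+h\one)=\ell(x)+h$. It is therefore $1$-Lipschitz for the maximum norm $|\cdot|_\infty$. Moreover $\{\ell>0\}\subset R\subset\{\ell\ge0\}$.

\begin{lemma}\label{lem:geom}
For $0<s\le1$ and all $x$:
\begin{enumerate}[label=(\roman*)]
\item $\nabla q\ge0$, $\ \sqrt s\,\|\nabla q\|\le1$, and $\sqrt s\,\one^\top\nabla q\ge1/\smax$. These hold for every pilot sample.
\item $q(s,x)=\kappa\{\ell(x)/\sqrt s-w\}$ for some $\kappa\in[c,C]$ and $|w|\le C$ depending on $(s,x)$. In particular, $|\ell(0)|\le C$ and $|q(s,x)|\le C\{1+|\ell(x)|\}/\sqrt s$.
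\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim holds because $R$ is increasing. The Neyman--Pearson lemma for $N(x,s\Sh)$ against $N(x+y,s\Sh)$ gives
\begin{equation}\label{eq:lip}
q(s,x+y)\le q(s,x)+\|y\|_*/\sqrt s ,
\end{equation}
which is the second claim. This step does not use monotonicity.

The Gaussian isoperimetric inequality \citep{borell} states that enlarging a Borel set $F$ by $\|\cdot\|_*$-distance $r$ increases $\Phi^{-1}\{P(Z\in F)\}$ by at least $r$. Since $|y|_\infty\le\smax\|y\|_*$, the enlargement of an increasing set $F$ lies in $F-r\smax\one$. Taking $F=(R-x)/\sqrt s$ gives $q(s,x+r\sqrt s\,\smax\one)\ge q(s,x)+r$. Let $r\downarrow0$.

(ii) Choose $C$ with $P(|Z|_\infty<C)\ge1/2$. Then $q(s,y)\ge0$ if $\ell(y)=C\sqrt s$, and $q(s,y)\le0$ if $\ell(y)=-C\sqrt s$. So the line through $x$ in direction $\one$ contains a zero $y$ of $q(s,\cdot)$ with $\ell(y)=w\sqrt s$ and $|w|\le C$. We have $x-y=\{\ell(x)-w\sqrt s\}\one$. Apply the mean value theorem and (i). The bound on $\ell(0)$ follows from $q(1,0)\to-z$.
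\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Step 1: Properties of the weights.}
By Lemma~\ref{lem:geom}(i), $v_{j+1}\ge v_j\{1-1/(ns_j)\}=v_js_{j+1}/s_j$. Induction and the same lemma give, for $j\le J$ and $i\le n$,
\begin{equation}\label{eq:facts}
s_j\le v_j\le1,\qquad \frac1n\sum_{i>j}\|b_i\|^2=v_j,\qquad b_i\ge0,\qquad \one^\top b_i\ge\frac1{\smax},\qquad \frac{\|b_i\|^2}n\le\frac1{\sqrt n}.
\end{equation}
Thus $\hat\sigma\le\smax$. The Cauchy--Schwarz inequality gives $\|\bar b\|\le1$, so $\|\hat\alpha\|\le\hat\sigma$.

\emph{Step 2: Normality.}
Let
\begin{equation}\label{eq:pivot}
U_n=\frac{\sqrt n(\hat\psi-\psi_{\hat\alpha})}{\hat\sigma}=T_n-\bar b^\top\mu=n^{-1/2}\sum_{i=1}^nb_i^\top(D_i-\psi).
\end{equation}
Each $b_i$ depends only on earlier subjects, so the summands are martingale differences. They are bounded by $Cn^{-1/4}$, and their conditional variances add to $n^{-1}\sum_ib_i^\top\Gamma b_i=1+o(1)$. A martingale array with uniformly vanishing increments and total conditional variance tending to one is asymptotically standard normal \citep[Corollary~3.1]{hh}.
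\end{proof}

\subsection{Type I error control under the global null}

\begin{proposition}[Uniform Type I error control]
Under Assumptions~\ref{as:rct}--\ref{as:test}, $\limsup_nP(T_n>z)\le\gamma$ along every sequence of null distributions. The limit is $\gamma$ if $\psi=0$.
\end{proposition}

\begin{proof}
Since $\bar b\ge0$ and $\mu\le0$, \eqref{eq:pivot} gives $T_n\le U_n$, with equality if $\psi=0$.
\end{proof}

\subsection{Validity and power under alternatives}\label{sec:alt}

The procedure never estimates the oracle weights explicitly. It finds them because, far inside $R$, the gradient of $q$ points in the oracle direction.

\begin{proposition}[Diverging signals]\label{prop:strong}
Let Assumptions~\ref{as:rct}--\ref{as:test} hold. Suppose $R$ is $\Lambda_n$-sensitive, $\Lambda_n\ge1$ and $\max_k\mu_k/\Lambda_n\to\infty$. Let $a$ maximize $a^\top\mu$ subject to $a\ge0$ and $\|a\|=1$. Then
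\begin{equation}\label{eq:l2}
n^{-1}\sum_{i=1}^n\|b_i-a\|^2\xrightarrow{P}0 .
\end{equation}
Consequently Theorem~\ref{thm:main}(b) holds, and at a fixed alternative the power tends to one.
\end{proposition}

\begin{proof}
\emph{Step 1: The oracle direction.}
Put $d=a^\top\mu\ge\max_k\mu_k/\smax$, so that $d/\Lambda_n\to\infty$. By \eqref{eq:kkt}, $\mu\le d\,\Sh a$. Hence every $a'\ge0$ with $\|a'\|=1$ satisfies
\begin{equation}\label{eq:curv}
a'^\top\mu\le d\,(1-\|a'-a\|^2/2).
\end{equation}
In particular $a$ is unique. The same argument with $\Sigma_0$ shows that $\alpha_0$ is unique.

\emph{Step 2: The direction of the gradient.}
Monotonicity, \eqref{eq:lip} and Lemma~\ref{lem:geom}(ii) give
\[
\sqrt{s_j}\,q_j\le\sqrt{s_j}\,q(s_j,t_jd\,\Sh a+B_j)\le t_jd+\|B_j\|_*+C .
\]
If $x+\sqrt sZ\notin R$, then $x+\sqrt sZ\le\Lambda_n\one$, so $-a^\top Z\ge(a^\top x-C\Lambda_n)/\sqrt s$. Using $EZ=0$ in \eqref{eq:grad}, we obtain
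\[
a^\top\Sh\nabla u\ge(1-u)(a^\top x-C\Lambda_n)/s .
\]
The Mills ratio satisfies $\Phi(-q)/\phi(q)\ge1/(1+q^+)$. This is immediate for $q\le0$, and for $q>0$ it follows from the lower bound $2/(q+\sqrt{q^2+4})$ of \citet{birnbaum}. Therefore
\[
\sqrt{s_j}\;a^\top\Sh\nabla q(s_j,X_j)\ge\frac{t_jd-\|B_j\|_*-C\Lambda_n}{t_jd+\|B_j\|_*+C}
\]
whenever the numerator is positive.

\emph{Step 3: Weight convergence.}
Fix $\delta\in(0,1)$. Since $v_j\ge s_j$, Step~2 gives $a^\top\Sh b_{j+1}\ge1-o_P(1)$ uniformly over $\delta n\le j<J$. The other indices form a fraction $\delta+o(1)$ of the sample. By Cauchy--Schwarz and \eqref{eq:facts}, they contribute at least $-\sqrt\delta-o(1)$ to $a^\top\Sh\bar b$. So $a^\top\Sh\bar b\ge1-\delta-\sqrt\delta-o_P(1)$. The left side of \eqref{eq:l2} equals $2-2a^\top\Sh\bar b$, and $\delta$ is arbitrary, which proves \eqref{eq:l2}.

\emph{Step 4: Asymptotic linearity and consistency.}
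The left side of \eqref{eq:l2} is at most $4$, so its mean tends to zero. Thus $\bar b-a=o_P(1)$ and
\[
U_n=n^{-1/2}\sum_ia^\top(D_i-\psi)+o_P(1).
\]
At a fixed alternative, $T_n=U_n+\sqrt n\{a^\top\psi+o_P(1)\}\to\infty$ in probability.

Now let the regression be consistent. Then $\Sh-\Sigma_0\to0$, so $a'=\alpha_0/\|\alpha_0\|$ has $a'^\top\mu\ge\{1-o(1)\}d$. By \eqref{eq:curv}, $a-\alpha_0/\sigma_{\alpha_0}\to0$. This gives the limits of $\hat\sigma=1/\one^\top\bar b$ and $\hat\alpha=\hat\sigma\bar b$. Finally, $D_i-\psi-D^*(O_i)$ has mean zero and vanishing variance, which gives the expansion of $\hat\sigma U_n$.
\end{proof}

\paragraph{Local alternatives and agreement of the decisions.}
We need two lemmas, proved in the appendix. The first says that the procedure maintains the relation $T=z+\sqrt v\,q$. The second says that it quickly drops an endpoint on which treatment is strongly harmful. Both are under Assumptions~\ref{as:rct}--\ref{as:test}.

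\begin{lemma}\label{lem:track}
Fix $\delta\in(0,1/2)$ and put $j_*=\lfloor(1-\delta)n\rfloor$. If $\max_{j\le j_*}|q_j|=O_P(1)$, then $T_{j_*}=z+\sqrt{v_{j_*}}\,q_{j_*}+o_P(1)$.
\end{lemma}

\begin{lemma}\label{lem:harm}
Let $R$ be confined. Then $|\ell(x)-\max_lx_l|\le C$ for all $x$. If also $\mu_k/(1+|\max_l\mu_l|)\to-\infty$, then
\[
\frac{|\mu_k|}n\sum_{i=1}^nb_{i,k}=O_P(1),\qquad \frac{|\mu_k|}n\sum_{i>n/3}b_{i,k}=o_P(1).
\]
\end{lemma}

\begin{proposition}[Agreement and local power]\label{prop:local}
Theorem~\ref{thm:main}(c) holds. Moreover, if $\mu$ is bounded, then given the pilot
\begin{equation}\label{eq:power}
P(T_n>z)=P(G\in R)+o(1),\qquad G\sim N(\mu,\Gamma).
\end{equation}
\end{proposition}

\begin{proof}
Passing to subsequences, assume that each $\mu_k$ converges in $[-\infty,\infty]$. In Steps~1--3, suppose $\max_k\mu_k$ has a finite limit. Let $I=\{k:\mu_k\to-\infty\}$. Either $I$ is empty or $R$ is confined. Fix a small $\delta>0$ and take $j_*$ as in Lemma~\ref{lem:track}. Constants may now depend on the finite limits of the $\mu_k$, but not on $\delta$.

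\emph{Step 1: The Wald statistic.}
We have $\max_j|\ell(X_j)|=O_P(1)$. This follows from the Lipschitz property if $I$ is empty, and from Lemma~\ref{lem:harm} otherwise. By Lemma~\ref{lem:geom}(ii), Lemma~\ref{lem:track} applies. Define $\zeta_n$ by
\[
\sqrt{v_{j_*}}\,\zeta_n=n^{-1/2}\sum_{i>j_*}b_i^\top(D_i-\psi)+n^{-1}\sum_{i>j_*}\sum_{k\notin I}b_{i,k}\mu_k .
\]
By \eqref{eq:facts}, the first term has conditional second moment at most $Cv_{j_*}$ given the first $j_*$ subjects. The second is at most $C\sqrt{v_{j_*}}$ in absolute value. So $E\zeta_n^2\le C$. Lemma~\ref{lem:harm} controls the drift from $k\in I$, and $v_{j_*}\ge\delta$. Hence
\begin{equation}\label{eq:end}
(T_n-z)/\sqrt{v_{j_*}}=q_{j_*}+\zeta_n+o_P(1).
\end{equation}

\emph{Step 2: The partial sums avoid the boundary of $R$.}
Write $G=G'+\omega\one$ with $\omega=\one^\top\Gamma^{-1}G/\one^\top\Gamma^{-1}\one$. Then $\omega$ is normal, independent of $G'$, and has variance at least $c$. So $\ell(G)=\ell(G')+\omega$ has density at most $C$. By the central limit theorem, the bounded Lipschitz distance between the laws of $X_n$ and $G$ tends to zero. As $\ell$ is $1$-Lipschitz, the distribution functions of $\ell(X_n)$ and $\ell(G)$ differ uniformly by $o(1)$. Therefore
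\[
P(X_n\in R)=P(G\in R)+o(1),\qquad P\{|\ell(X_n)|\le2\delta^{1/4}\}\le C\delta^{1/4}+o(1).
\]

For a confined test, $\ell(x)$ is unchanged when coordinates lying below $\max_lx_l-2\Lambda$ are lowered further. Indeed, only $h\ge\max_lx_l-\Lambda$ matter in the definition of $\ell$, and for these $h$ we can apply \eqref{eq:confined}. We may thus give the coordinates in $I$ of $X_n$ and $X_{j_*}$ a common low value. So, whether or not $I$ is empty, with probability tending to one
\[
|\ell(X_n)-\ell(X_{j_*})|\le\max_{k\notin I}|X_{n,k}-X_{j_*,k}| .
\]
The right side has second moment at most $C\delta$. It exceeds $\delta^{1/4}$ with probability at most $C\sqrt\delta$.

\emph{Step 3: The signs agree.}
Outside an event of probability $C\delta^{1/4}+o(1)$, the number $\ell(X_{j_*})$ has the sign of $\ell(X_n)$ and absolute value at least $\delta^{1/4}$. Since $s_{j_*}\le2\delta$ and $\delta$ is small, Lemma~\ref{lem:geom}(ii) shows that $q_{j_*}$ has the same sign and that $|q_{j_*}|\ge c\delta^{-1/4}$. By \eqref{eq:end} and Chebyshev's inequality, $T_n-z$ also has this sign, outside a further event of probability $C\sqrt\delta+o(1)$. Letting $n\to\infty$ and then $\delta\downarrow0$ proves agreement. Together with Step~2 it gives \eqref{eq:power}.

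\emph{Step 4: Diverging effects.}
In the remaining cases $R$ is confined. Suppose $\max_k\mu_k\to-\infty$. Then $T_n\le U_n+\max_k\mu_k/\smax\to-\infty$ by \eqref{eq:facts}. Also $X_n\le-\Lambda\one$ with probability tending to one. Such points are outside $R$, since otherwise \eqref{eq:confined} would force $R=\mathbb R^K$. So both tests accept.

Suppose instead that $\rho_n=\max_k\mu_k\to\infty$. Then $P(X_n\in R)\to1$. Pass to a subsequence on which each $\mu_k/\rho_n$ converges in $[-\infty,1]$. By Lemma~\ref{lem:harm}, the coordinates with limit $-\infty$ contribute $O_P(1)$ to $\bar b^\top\mu$. By \eqref{eq:l2}, each other coordinate contributes $a_k\mu_k+o_P(\rho_n)$. The omitted terms $a_k\mu_k$ are nonpositive, so
\[
\bar b^\top\mu\ge a^\top\mu-o_P(\rho_n)\ge\rho_n/\smax-o_P(\rho_n).
\]
Thus $T_n\to\infty$ in probability, and both tests reject.
\end{proof}

\subsection{Which tests can be matched}

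By a \emph{predictable rule} we mean any vectors $b_i\ge0$, each determined by the pilot and $O_1,\dots,O_{i-1}$, such that $n^{-1}\sum_i\|b_i\|^2=1$ and $\max_i\|b_i\|^2/n$ is bounded by constants tending to zero. These are the properties used to prove normality of \eqref{eq:pivot}. A rule has a \emph{fixed schedule} if the norms $\|b_i\|$ are nonrandom. With our scores, the stabilized one-step estimator has $\|b_i\|$ constant after a burn-in. Sample splitting has $b_i=0$ on the training sample and $\|b_i\|$ constant afterwards. Both have fixed schedules, however the directions are learned.

\begin{theorem}\label{thm:converse}
Fix $P_0$ with $\psi=0$. Let Assumptions~\ref{as:rct}--\ref{as:nondeg} hold, and let the regression be consistent. Let $R$ be a fixed Borel set with Lebesgue-null boundary and $N(0,\Sigma_0)$ probability $\gamma$. Suppose a predictable rule satisfies $P(\ind\{T_n>z\}\ne\ind\{X_n\in R\})\to0$ along a subsequence. Then, up to a null set, $R$ is increasing. If the rule has a fixed schedule, then up to a null set $R$ is a half-space.
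\end{theorem}

\begin{proof}
Work along the subsequence and condition on the pilot as before, requiring also that the conditional disagreement probability tend to zero. In this proof $Z$, $u$, $q$ and the norms are defined with $\Sigma_0$ in place of $\Sh$. Let $(G_t)$ be Brownian motion with covariance $\Sigma_0$. For $t\in(0,1)$, write $j=\lfloor tn\rfloor$. Note that $u(s,\cdot)\to\ind_R$ off the boundary of $R$ as $s\downarrow0$.

\emph{Step 1: Monotonicity.}
Fix $t$, $k$ and a bounded continuous $f\ge0$. Define a probability measure $\tilde P$ by
\[
\frac{d\tilde P}{dP}=\prod_{i>j}\bigl\{1-n^{-1/2}f(X_j)\,e_k^\top\Gamma^{-1}D_i\bigr\}.
\]
The factors are positive for large $n$ and have conditional mean one. The density has second moment at most $\{1+O(1/n)\}^n$, so the disagreement probability also vanishes under $\tilde P$.

Under $\tilde P$, for $i>j$, the conditional mean of $D_i$ is $-f(X_j)e_k/\sqrt n\le0$ and its conditional covariance is $\Gamma+O(n^{-1/2})$. Since $b_i\ge0$, the statistic $T_n$ is bounded above by an asymptotically standard normal martingale. Hence $\limsup\tilde P(X_n\in R)\le\gamma$. By the central limit theorem, this reads
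\[
E\,u\bigl(1-t,\,G_t-(1-t)f(G_t)e_k\bigr)\le\gamma=E\,u(1-t,G_t).
\]
Replace $f$ by $hf$ and let $h\downarrow0$ to get $E\{f(G_t)\,\partial_ku(1-t,G_t)\}\ge0$. As $f$, $t$ and $k$ are arbitrary, $u(s,\cdot)$ is nondecreasing for each $s<1$. So $R$ agrees almost everywhere with the increasing set $\{x:\limsup_{s\downarrow0}u(s,x)>1/2\}$.

\emph{Step 2: A fixed schedule determines $T_j$.}
Along a further subsequence, $n^{-1}\sum_{i>j}\|b_i\|^2$ tends to a number $v(t)$ for each rational $t$. The conditional rejection probabilities of the two tests, given the first $j$ subjects, differ by $o_P(1)$. For the test based on $R$, this probability is $u(1-t,X_j)+o_P(1)$.

If $v(t)=0$, then $T_n-T_j=o_P(1)$. Since $T_n$ has a continuous limit law, we would get $u(1-t,X_j)=\ind\{T_j>z\}+o_P(1)$. This contradicts $0<u<1$ and the tightness of $X_j$. So $v(t)>0$. By the martingale central limit theorem, applied conditionally, the conditional rejection probability of the Wald test is $\Phi\{(T_j-z)/\sqrt{v(t)}\}+o_P(1)$. Therefore
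\[
T_j=z+\sqrt{v(t)}\;q(1-t,X_j)+o_P(1).
\]

\emph{Step 3: The gradient has constant norm.}
For rational $t<t'$, the conditional law of $T_{\lfloor t'n\rfloor}-T_j$ tends to $N(0,v(t)-v(t'))$ whatever the past. So
\[
\sqrt{v(t')}\,q(1-t',G_{t'})-\sqrt{v(t)}\,q(1-t,G_t)
\]
is independent of $G_t$. Put $F=q(1-t',\cdot)$, which is smooth and, by \eqref{eq:lip}, Lipschitz. Then $\mathrm{Var}\,F(x+\sqrt{t'-t}\,Z)$ is the same for almost every $x$, and by continuity for every $x$. Divide by $t'-t$ and let $t\uparrow t'$. It follows that $\|\nabla F(x)\|$ is a constant $\kappa$.

\emph{Step 4: The test is linear.}
We claim that $F$ is affine. This is clear if $\kappa=0$. Otherwise change coordinates so that $\Sigma_0$ is the identity. Differentiating $\|\nabla F\|^2=\kappa^2$ gives $\nabla^2F\,\nabla F=0$, so $\nabla F$ is constant along its own flow lines. With $e=\nabla F(0)/\kappa$, this gives $F(he)=F(0)+\kappa h$ for all real $h$. Letting $h\to\pm\infty$ in $|F(y)-F(he)|\le\kappa\|y-he\|$ yields $F(y)=F(0)+\kappa e^\top y$.

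Thus, for rational $s$, the set $\{u(s,\cdot)>1/2\}$ is a half-space, empty, or all of $\mathbb R^K$. As $s\downarrow0$, its indicator tends to $\ind_R$ almost everywhere and its Gaussian probability tends to $\gamma\in(0,1)$. Along a subsequence the unit normals and offsets converge to finite limits, so $R$ is a half-space up to a null set.
\end{proof}

\section{Power comparisons}\label{sec:compare}

Fix $P_0$ as in Theorem~\ref{thm:converse}, with a consistent regression. Let $P_{n,\varepsilon}$ have density $1+n^{-1/2}\varepsilon^\top\Sigma_0^{-1}D^*$ with respect to $P_0$. This leaves $g_0$ unchanged and gives $\psi=\varepsilon/\sqrt n$. The alternatives are contiguous, so $\Sh$ and $\Gamma$ tend to $\Sigma_0$ under them.

\subsection{Comparison with stabilized CV-TMLE}

The local power of stabilized CV-TMLE is $\pi_{\mathrm{ref}}(\varepsilon)=\Phi(\aref^\top\varepsilon/\sigma_{\aref}-z)$. Our procedure with
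\[
R=\{\aref^\top x>z\|\aref\|\}\cup\{\max_kx_k\ge\log n\}
\]
has this local power and the oracle limit at fixed alternatives. It therefore has all three guarantees of \citet{zhou}, together with uniform coverage. Other choices of $R$ add power in the remaining directions.

\begin{proposition}[Power in every direction]
For each $\eta>0$, there are a constant $c_\eta$ and a test $R$, $\Lambda$-sensitive for a constant $\Lambda$, such that for all $\varepsilon$
\[
\liminf_nP_{n,\varepsilon}(T_n>z)\ge\max\Bigl\{\pi_{\mathrm{ref}}(\varepsilon)-\eta,\ \ \Phi\Bigl(\max_{\alpha\in\Delta^{K-1}}\frac{\alpha^\top\varepsilon}{\sigma_\alpha}-c_\eta\Bigr)\Bigr\}.
\]
\end{proposition}

\begin{proof}
Take $R=\{\aref^\top x>(z+\eta)\|\aref\|\}\cup\{S(x)>c_\gamma\}$, with $c_\gamma$ the smallest value giving $P(Z\in R)=\gamma$. Since $S(Z)\le\|Z\|_*$, we have $c_\gamma\le c_\eta$, where $P(\chi^2_K>c_\eta^2)=\gamma-\Phi(-z-\eta)$. Apply \eqref{eq:power}, and bound $P(G\in R)$ below by the probability of each half-space in the union.
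\end{proof}

Some loss $\eta$ is unavoidable, because the reference test is the unique most powerful test of the limit problem at $\varepsilon=\Sigma_0\aref$.

For an example, take $\Sigma_0$ to be the identity, equal reference weights and $\varepsilon=he_1$. Stabilized CV-TMLE has local power $\Phi(h/\sqrt K-z)$. Our procedure with the maximum test has local power at least $\Phi\{h-\Phi^{-1}(1-\gamma/K)\}$. For a target power $\beta\ge1/2$, the ratio of the sample sizes implied by these limits is at least
\[
K\left\{\frac{z+\Phi^{-1}(\beta)}{\Phi^{-1}(1-\gamma/K)+\Phi^{-1}(\beta)}\right\}^2,
\]
which has order $K/\log K$. At $\gamma=0.025$ and $\beta=0.8$, it exceeds $1.6$, $3.3$ and $5.8$ for $K=2$, $5$ and $10$. These limits do not reflect the finite-sample gains that \citet{zhou} find in simulations.

\subsection{Comparison with sample splitting and one-step estimation}

Put positive prior masses $p_l$ on finitely many alternatives $\varepsilon_l=\Sigma_0a_l$, where $a_l\ge0$ and $a_l\ne0$. For diagonal $\Sigma_0$, this allows any alternatives under which no endpoint is harmed. Define
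\[
L(x)=\sum_lp_l\exp(a_l^\top x-a_l^\top\Sigma_0a_l/2).
\]
Let $R^*=\{L>c^*\}$ have $N(0,\Sigma_0)$ probability $\gamma$, and put $\beta^*=\sum_lp_lP\{N(\varepsilon_l,\Sigma_0)\in R^*\}$.

\begin{proposition}[Power envelope]
No test of asymptotic level $\gamma$ has limiting prior-averaged power above $\beta^*$, and our procedure attains $\beta^*$. If the $a_l$ are not all parallel, then for every predictable rule with a fixed schedule the upper limit of the average power is strictly below $\beta^*$. The same is true of stabilized CV-TMLE.
\end{proposition}

\begin{proof}
\emph{Step 1: Attainment.}
The function $L$ is nondecreasing, and strictly increasing in direction $\one$. So $R^*$ is increasing and the level sets of $L$ are null. Let $R$ be the calibrated set obtained by replacing $\Sigma_0$ with $\Sh$, and apply \eqref{eq:power}. Adjoining $\{\max_kx_k\ge\log n\}$ leaves the local power unchanged and gives oracle efficiency at fixed alternatives as well.

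\emph{Step 2: The bound.}
Expand the logarithm of the density of $P_{n,\varepsilon_l}$. Since $m/n\to0$ and the regression is consistent, the prior-averaged likelihood ratio of all subjects is $L(X_n)+o_P(1)$ under $P_0$. Both terms have bounded second moments, so the error also vanishes in mean. For a test $\varphi_n$ with null rejection probability at most $\gamma+o(1)$ and average power $\beta_n$, the Neyman--Pearson argument gives
\[
\beta^*-\beta_n\ge E_{P_0}\bigl[\,|L(X_n)-c^*|\;|\varphi_n-\ind\{X_n\in R^*\}|\,\bigr]-o(1).
\]

\emph{Step 3: Strictness.}
If $\beta_n\to\beta^*$ along a subsequence, Step~2 shows that $\varphi_n-\ind\{X_n\in R^*\}\to0$ in probability along it. When two of the $a_l$ are not parallel, $R^*$ contains two half-spaces with nonparallel normals, so it is not a half-space up to a null set. Theorem~\ref{thm:converse} then excludes fixed schedules. The power function $\pi_{\mathrm{ref}}$ is that of a half-space, so its average is below $\beta^*$ by uniqueness in the Neyman--Pearson lemma.
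\end{proof}

\subsection{Comparison with simultaneous intervals}

Inverting the likelihood ratio test gives simultaneous lower confidence limits for the standardized effects $\sqrt n\,\psi_\alpha/\|\alpha\|$. The largest is $S(X_n)-c_\gamma$. Our lower limit at $\hat\alpha$ is $(T_n-z)\hat\sigma/\|\hat\alpha\|$, which is at least $T_n-z$ when positive. The next result shows that on rejection our limit is asymptotically no smaller.

\begin{proposition}[Lower confidence limits]
If $R$ is the likelihood ratio test, then under $P_{n,\varepsilon}$ we have $(T_n-z)^+\ge S(X_n)-c_\gamma-o_P(1)$.
\end{proposition}

\begin{proof}
The set $R$ contains every half-space $\{\alpha^\top x>c_\gamma\|\alpha\|\}$, so $\sqrt s\,q(s,x)\ge S(x)-c_\gamma$. By \eqref{eq:end} and $v_{j_*}\ge s_{j_*}$,
\[
(T_n-z)^+\ge S(X_{j_*})-c_\gamma-\sqrt{2\delta}\,|\zeta_n|-o_P(1).
\]
Since $S$ is Lipschitz, $E\|X_n-X_{j_*}\|_*^2\le C\delta$ and $E\zeta_n^2\le C$, the claim follows on letting $\delta\downarrow0$.
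\end{proof}

\section{Conclusion}\label{sec:conclusion}

A trial can use any monotone global test and still report a uniformly valid Wald interval for a learned composite, with no first-order loss of local power. With the maximum or likelihood ratio test, the interval agrees with the test uniformly and attains the oracle length as the signal diverges. Among predictable rules, no wider class of tests can be matched, and fixed schedules can match only linear ones.

The results have limits. Apart from the bounds on $\hat\sigma$, they are asymptotic with $K$ fixed, and they assume that the Gaussian integrals in \eqref{eq:grad} are evaluated exactly. We have not run simulations, and a pilot sample may be costly in a very small trial. Coverage is not conditional on $\hat\alpha$. Under weak signals the learned composite can depend on $\gamma$ and on the order of the subjects, so both should be fixed in advance. Finite-sample performance and growing $K$ remain to be studied.

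\appendix

\section{Proofs of the two lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
\emph{Step 1: Localization.}
Fix $M$. Let $\tau$ be the first $j$ with $|q_j|>M$, or $j_*$ if that is smaller. By hypothesis, $\limsup_nP(\tau<j_*)\to0$ as $M\to\infty$. It suffices to prove the claim with $\tau$ in place of $j_*$.

For $s\in[\delta,1]$, each partial derivative of $u$ in $(s,x)$ is bounded by the $L^1$ norm of the same derivative of the Gaussian density. This bound is uniform in $x$, $R$ and $n$. So the derivatives of $q$ up to order three are bounded where $|q|\le M+1$. For $j<\tau$ and large $n$, this region includes all points with $s\in[\delta,1]$ within $O(n^{-1/2})$ of $(s_j,X_j)$. The $O(\cdot)$ terms below are deterministic bounds that may depend on $M$ and $\delta$.

\emph{Step 2: A one-step expansion.}
Put $h=\psi/\sqrt n$ and $\xi=(D_{j+1}-\psi)/\sqrt n$. Both are $O(n^{-1/2})$. Define $\tilde q_j=q(s_j,X_j-h/2)$. The shift by $h/2$ cancels a term quadratic in $h$, which matters when $\psi$ does not tend to zero. Expand both $\tilde q_{j+1}=q(s_j-1/n,X_j+\xi+h/2)$ and $\tilde q_j$ about $(s_j,X_j)$. With $q$ and its derivatives evaluated there,
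\[
\tilde q_{j+1}-\tilde q_j=\nabla q^\top(\xi+h)-\frac{\partial_sq}{n}+\frac12\,\xi^\top\nabla^2q\,(\xi+h)+O(n^{-3/2}).
\]
By \eqref{eq:weights}, $\sqrt{v_{j+1}}=\sqrt{v_j}\,\{1-\|\nabla q\|^2/(2n)+O(n^{-2})\}$. Multiply the two expansions and use \eqref{eq:pde}. The terms in $q\|\nabla q\|^2$ cancel, leaving
\[
\sqrt{v_{j+1}}\,\tilde q_{j+1}-\sqrt{v_j}\,\tilde q_j=T_{j+1}-T_j+r_{j+1}+O(n^{-3/2}),
\]
where
\[
r_{j+1}=\frac{\sqrt{v_j}}2\Bigl\{\xi^\top\nabla^2q\,(\xi+h)-\frac{\tr(\Sh\nabla^2q)}n\Bigr\}.
\]

\emph{Step 3: Summation.}
We have $r_{j+1}=O(1/n)$. Its conditional mean is $\sqrt{v_j}\tr\{(\Gamma-\Sh)\nabla^2q\}/(2n)=o(1/n)$, uniformly in $j<\tau$. By orthogonality of martingale differences, $\sum_{j<\tau}r_{j+1}=o_P(1)$. Hence $T_\tau=\sqrt{v_\tau}\,\tilde q_\tau-\tilde q_0+o_P(1)$. Finally, $\tilde q_j-q_j=O(n^{-1/2})$ for $j\le j_*$ by \eqref{eq:lip}, and $q_0\to-z$.
\end{proof}

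\begin{proof}[Proof of Lemma~\ref{lem:harm}]
Sensitivity and monotonicity give $\max_lx_l-\Lambda\le\ell(x)\le\max_lx_l+\ell(0)$, which is the first claim.

\emph{Step 1: A bound on one derivative.}
Let $R'$ be the set of points that lie in $R$ after their $k$th coordinate is replaced by $-\Lambda$. This set is invariant under shifts along $e_k$. By \eqref{eq:confined}, it agrees with $R$ on $\{x_k\le-\Lambda\}$. Suppose $x_k=-\Lambda-y$ with $y>0$. Applying \eqref{eq:grad} to $R$ and $R'$, and then Cauchy--Schwarz, gives
\[
\partial_ku=s^{-1/2}E\bigl[(\Sh^{-1}Z)_k\,(\ind_R-\ind_{R'})(x+\sqrt sZ)\bigr]\le Cs^{-1/2}P(\sqrt sZ_k>y)^{1/2}\le Cs^{-1/2}e^{-cy^2/s}.
\]
Divide by $\phi(q)$. Using Lemma~\ref{lem:geom}(ii) and $s^{-1/2}\le e^{1/s}$, we get
\begin{equation}\label{eq:small}
\partial_kq(s,x)\le C\exp\Bigl[\frac{C\{1+\ell(x)^2\}-cy^2}{s}\Bigr].
\end{equation}

\emph{Step 2: Summation.}
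Work on the event $\max_j|B_j|_\infty\le H$, whose probability is close to one for large $H$. Put $y_j=t_j|\mu_k|$. Then $X_{j,k}\le H-y_j$ and $|\ell(X_j)|\le C+H+o(1)\,y_j$, uniformly in $j$. By \eqref{eq:small} and $v_j\le1$, there is a number $y^*$, depending on $H$, such that for large $n$
\[
b_{j+1,k}\le Ce^{-cy_j^2}\qquad\text{whenever }y_j\ge y^*\text{ and }j<J .
\]
If $y_j<y^*$, then $s_j\ge1/2$ for large $n$, and $b_{j+1,k}\le C$ by Lemma~\ref{lem:geom}(i). If $j\ge J$, then $b_{j+1,k}=0$ for large $n$, because $X_{J,k}$ is not the largest coordinate of $X_J$.

The points $y_j$ have spacing $|\mu_k|/n=O(n^{-1/2})$. Comparing with integrals, the first sum in the lemma is at most $C(1+y^*)$. The second is at most $C\int_{|\mu_k|/4}^\infty e^{-cy^2}\,dy$, which tends to zero.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Andrews et~al.(2024)]{akm} Andrews I, Kitagawa T, McCloskey A (2024). Inference on winners. \emph{Quarterly Journal of Economics} 139:305--358.

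\bibitem[Bakry and Ledoux(1996)]{bl} Bakry D, Ledoux M (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Inventiones Mathematicae} 123:259--281.

\bibitem[Birnbaum(1942)]{birnbaum} Birnbaum ZW (1942). An inequality for Mill's ratio. \emph{Annals of Mathematical Statistics} 13:245--246.

\bibitem[Borell(1975)]{borell} Borell C (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae} 30:207--216.

\bibitem[Du et~al.(2026)]{du} Du H, Liu Z, Li X, Guo B (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

\bibitem[Eldan(2015)]{eldan} Eldan R (2015). A two-sided estimate for the Gaussian noise stability deficit. \emph{Inventiones Mathematicae} 201:561--624.

\bibitem[Fava(2026)]{fava} Fava B (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

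\bibitem[Fisher(1998)]{fisher} Fisher LD (1998). Self-designing clinical trials. \emph{Statistics in Medicine} 17:1551--1562.

\bibitem[Hadad et~al.(2021)]{hadad} Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proceedings of the National Academy of Sciences} 118:e2014602118.

\bibitem[Hall and Heyde(1980)]{hh} Hall P, Heyde CC (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[He and Yan(2026)]{heyan} He E, Yan Z (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.

\bibitem[Holmes and Walker(2026)]{holmes} Holmes C, Walker S (2026). Predicting fixed-sample test decisions enables anytime-valid inference. arXiv:2602.13872.

\bibitem[Hubbard et~al.(2016)]{hubbard} Hubbard AE, Kherad-Pajouh S, van der Laan MJ (2016). Statistical inference for data adaptive target parameters. \emph{International Journal of Biostatistics} 12:3--19.

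\bibitem[Koning and van Meer(2025)]{koning} Koning NW, van Meer S (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

\bibitem[Kud\^o(1963)]{kudo} Kud\^o A (1963). A multivariate analogue of the one-sided test. \emph{Biometrika} 50:403--418.

\bibitem[Li and Dong(2026)]{lidong} Li L, Dong Y (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.

\bibitem[Luedtke and van der Laan(2016)]{lvdl16} Luedtke AR, van der Laan MJ (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44:713--742.

\bibitem[Luedtke and van der Laan(2018)]{lvdl18} Luedtke AR, van der Laan MJ (2018). Parametric-rate inference for one-sided differentiable parameters. \emph{Journal of the American Statistical Association} 113:780--788.

\bibitem[Martinez-Taboada and Ramdas(2026)]{mtr} Martinez-Taboada D, Ramdas A (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

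\bibitem[M\"uller and Sch\"afer(2004)]{ms} M\"uller HH, Sch\"afer H (2004). A general statistical principle for changing a design any time during the course of a trial. \emph{Statistics in Medicine} 23:2497--2508.

\bibitem[O'Brien(1984)]{obrien} O'Brien PC (1984). Procedures for comparing samples with multiple endpoints. \emph{Biometrics} 40:1079--1087.

\bibitem[Perlman(1969)]{perlman} Perlman MD (1969). One-sided testing problems in multivariate analysis. \emph{Annals of Mathematical Statistics} 40:549--567.

\bibitem[Zhou et~al.(2026)]{zhou} Zhou T, Gruber S, Lee H, Lee W, Nie L, van der Laan M (2026). A CV-TMLE global test approach to improve power in rare disease clinical studies with multiple-component endpoints. arXiv:2605.02851.

\end{thebibliography}

\end{document}
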